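# A Short Proof for the Less-excludable Mechanism for DAOs in Public Good Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhou designed a mechanism by which a decentralized autonomous organization (DAO) bids for a public good and shares it among members who have collective utilities and hard budgets. Their main theorem says that the mechanism is individually rational, budget balanced and incentive compatible in generic games, and that it treats equal bids equally. It also says that, for a DAO winning at a given price, the willingness to pay, the access and the social welfare are at least those of the mechanism of Bahrani, Garimidi and Roughgarden.

We give a short, self-contained proof of this theorem. We observe that the mechanism selects, from a family of outcomes that does not depend on the members' bids, the greatest one that they can afford. Incentive compatibility then follows in one step for underbids and overbids together, and so does the comparison of the two mechanisms.

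**Keywords:** Mechanism design · DAO · Public good auction · Cost sharing

## 1 Introduction

Smart contracts allow many people to pool their money and enter an auction as one bidder. A well-known case is ConstitutionDAO, which collected about \$47 million in 2021 to bid for a copy of the United States Constitution. A decentralized autonomous organization (DAO) of this kind must decide how much to bid and, if it wins, who may use the good and who pays for it.

Bahrani, Garimidi and Roughgarden [3] modeled these decisions as a two-level mechanism. Their solution $M_\ell$ divides the price equally among as many members as can afford it and excludes the rest. Since exclusion is at odds with the purpose of a public good, Chen and Zhou [4] proposed a mechanism $M_1$ that also sells partial access, in a model where members care about one another's welfare. Their main theorem [4, Theorem 4] shows that $M_1$ keeps the good properties of $M_\ell$, with incentive compatibility holding in generic games. It also shows that, at a given price, $M_1$ gives every member at least as much access.

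The proof in [4], which is the only one we know of, follows the parameters of the mechanism as one bid moves. After a lemma comparing two parameter choices, it treats underbids in three cases and overbids in two, with five further subcases. One case requires a quadratic inequality in the size of the deviation.

### 1.1 Our Contributions

We prove the same theorem, for the same mechanism and under the same assumptions, without this case analysis. The model is recalled in Section 2.

In Section 3 we describe $M_1$ in a different way. Let $\alpha$ be the collective factor. Call an outcome a *plan* if it raises the DAO's price, charges everybody the same rate per unit of access, and gives each member either no access or at least $1/(1+\alpha)$. Bids play no part in this definition. They enter only as spending limits, which determine the plans that are *affordable*. Our only lemma says that $M_1$ picks an affordable plan that has both the lowest rate and the greatest access for every member.

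If a member misreports without overspending, the resulting plan was already affordable under its truthful bid, so the member gains nothing. The outcome of $M_\ell$ is also an affordable plan, so it cannot give anyone more access. The complete proof, including a check of the algorithm that defines $M_1$, is in Appendix A. It uses no outside result.

### 1.2 Related Work

**DAOs in Auctions.** The two-level model and $M_\ell$ are due to [3]. The collective utilities, the mechanism $M_1$ and the theorem proved here are due to [4], which also notes that $M_1$ charges a uniform rate. Lemma 2 of [4] is the closest precursor of our lemma. It compares two outcomes of the special form used by $M_1$, for one bid vector. We compare the output with *every* affordable plan, and this class is large enough to contain the outcomes of all deviations that could be profitable. The regrouping problem, also studied in [4], is independent of the main theorem and is not treated here.

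**Cost Sharing.** Serving the largest set of agents who can afford equal shares is a classical rule for excludable public goods; see Moulin [6], Deb and Razzolini [5], and Moulin and Shenker [7]. We borrow from this literature the idea of deriving truthfulness from the existence of a greatest affordable outcome. Our contribution is the family of outcomes for which this idea applies to $M_1$. Payments of the form $\min\{b_j,P\}$ follow the constrained equal awards rule discussed by Aumann and Maschler [2]. Extracting a target revenue from bidders with budgets was studied by Abrams [1].

## 2 Preliminaries

We use the model of [3,4]. One good is sold to DAOs in a second-price auction. Fix a DAO $G$ with members $[n]$. Member $i$ has a value $v_i\ge0$ and submits a bid $b_i\ge0$. We write $b=(b_1,\dots,b_n)$, and $b_{-i}$ for the bids of everyone other than $i$, in all DAOs.

The DAO submits its *willingness to pay* $WTP(b)$. Let $T$ be the highest bid of the other DAOs, or $0$ if there are none. Thus $T$ does not depend on $b$. The DAO wins if $WTP(b)>T$ and loses if $WTP(b)<T$, with ties broken arbitrarily. If it wins, it owes $T$ (called $P_{total}$ in [4]) and assigns to each member an access $x_i\in[0,1]$ and a payment $p_i$. If it loses, all $x_i$ and $p_i$ are zero.

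The social welfare is $SW=\sum_j v_jx_j$, summed over the winning DAO. For a collective factor $\alpha>0$, the *collective utility* of member $i$ is

$$
u_i=\begin{cases}
-\infty, & p_i>v_i,\\
v_ix_i-p_i+\alpha\cdot SW, & p_i\le v_i \text{ and } x_i>0,\\
-p_i, & p_i\le v_i\text{ and } x_i=0.
\end{cases}
$$

We consider the following properties.

1. *Individual rationality:* $u_i(v_i,b_{-i})\ge0$ for all $i$ and $b_{-i}$.
2. *Budget balance:* the payments in the winning DAO sum to $T$.
3. *Equal treatment:* members of a DAO with equal bids have equal access and equal payments.
4. *Incentive compatibility:* $u_i(v_i,b_{-i})\ge u_i(b_i',b_{-i})$ for all $i$, $b_i'$ and $b_{-i}$.

As in [4], a game is *generic* if it has no critical tie. We use only one consequence of this: when the member under consideration bids truthfully, its DAO does not lose on a tie. An allocation $x$ is *less-excludable* than $y$ if $x_j\ge y_j$ for all $j$, which we write as $x\ge y$.

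Finally, sort the bids so that $b_1\ge\dots\ge b_n$. The mechanism $M_\ell$ bids $\max_k kb_k$. If it wins, it takes the largest $i^*$ with $i^*b_{i^*}\ge T$. Members $1,\dots,i^*$ get full access and pay $T/i^*$ each, and the others get and pay nothing.

## 3 Affordable Plans and the Mechanism of Chen and Zhou

### 3.1 The Mechanism

Put $c=1+\alpha$. For sorted bids, define

$$
F_k(q)=\sum_{j=1}^k\min\{b_j,q\}\qquad(k\in[n],\ q\ge 0),
$$

which is non-decreasing in both $k$ and $q$. The mechanism $M_1$ bids

$$
WTP(b)=\max_{k\in[n]}F_k(cb_k).
$$

If it wins at a price $T>0$, it computes a rate $P$ (called $P_1$ in [4]) and two indices $k_1\le k_2$. The procedure is Algorithm 2 of [4], restated in our notation.

> **Algorithm 1.**
>
> 1. Let $k_2=k$ be the largest index with $F_k(cb_k)\ge T$.
> 2. Set $D=T-kb_k$. If $D\le0$, return $k_1=k$ and $P=T/k$.
> 3. For $h=k-1,k-2,\dots$: if $D\le h(b_h-b_{h+1})$, return $k_1=h$ and $P=b_{h+1}+D/h$. Otherwise subtract $h(b_h-b_{h+1})$ from $D$ and continue.

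If $T=0$, then $P=0$ and $k_1=k_2=n$, so the good is free for all members. In either case the outcome is

$$
(x_j,p_j)=\begin{cases}
(1,\ P), & j\le k_1,\\
(b_j/P,\ b_j), & k_1<j\le k_2,\\
(0,\ 0), & j>k_2.
\end{cases}
\tag{1}
$$

In [4], $k_1$ and $k_2$ are also described as the numbers of bids that are at least $P$ and at least $P/c$, respectively. We will verify that the two descriptions agree.

### 3.2 Analysis of the Mechanism

The analysis rests on the following notion.

**Definition 1 (affordable plan).** A *plan* for the price $T$ is a pair $(q,y)$, consisting of a rate $q\ge0$ and an access vector $y$, such that

$$
\sum_{j\in[n]}qy_j=T\qquad\text{and}\qquad y_j\in\{0\}\cup[1/c,\,1]\ \text{ for all } j.
$$

The plan is *affordable* under $b$ if $qy_j\le b_j$ for all $j$.

For example, take the bids $100,90,\dots,20$ with $\alpha=1$ and $T=400$, as in [4]. The rate $56$ gives an affordable plan in which five members have full access and the next three have $50/56$, $40/56$ and $30/56$. The last member is left out because it cannot afford access $1/2$. This is the plan chosen by $M_1$.

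We can now state the main theorem of [4], which is proved in Appendix A.

**Theorem 1.** *Under collective utilities with any $\alpha>0$, the mechanism $M_1$ satisfies individual rationality, budget balance and equal treatment, and it is incentive compatible in generic games. Moreover, for a winning DAO with given bids and a given price $T$, the willingness to pay, the access of each member and the social welfare are at least as large under $M_1$ as under $M_\ell$.*

The last sentence spells out the comparison as it is proved in [4], with weak inequalities and a common price. The qualifications in the theorem cannot be removed, as three examples show.

- *Weak inequalities.* The two mechanisms coincide on a DAO with one member.
- *A common price.* Let $\alpha=1$, and let two DAOs have values $(10,1)$ and $(2,1)$. If both use $M_\ell$, the first wins at price $2$ with access $(1,1)$. If both use $M_1$, it wins at price $3$ with access $(1,1/2)$.
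- *Genericity.* A lone member of value $1$ who loses a tie at $T=1$ has utility $0$. By bidding $2$, it wins, pays $1$ and has utility $\alpha>0$.

## 4 Future Directions

Our argument uses the hard budget to discard every deviation that makes a member pay more than its value. It would be interesting to know what remains true when overspending carries only a finite penalty. The second example above raises another question: how does the social welfare change when all DAOs adopt $M_1$ together, so that the price changes as well?

## A Missing Proofs for Section 3

**Theorem 1.** (Restated) *Under collective utilities with any $\alpha>0$, the mechanism $M_1$ satisfies individual rationality, budget balance and equal treatment, and it is incentive compatible in generic games. Moreover, for a winning DAO with given bids and a given price $T$, the willingness to pay, the access of each member and the social welfare are at least as large under $M_1$ as under $M_\ell$.*

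We begin with a lemma. Part (a) reads off what the algorithm computes, and part (b) shows that no affordable plan does better.

**Lemma 1.** *Fix the bids $b$ and a price $T\ge0$.*

*(a) If $WTP(b)\ge T$, then the pair $(P,x)$ computed by $M_1$ is an affordable plan, and $p_j=Px_j$ for all $j$. Also, $k_1$ and $k_2$ count the bids that are at least $P$ and at least $P/c$, respectively.*

*(b) If $(q,y)$ is any affordable plan, then $WTP(b)\ge T$, $P\le q$ and $x\ge y$.*

*Proof.* If $T=0$, then $P=0$ and $x=(1,\dots,1)$, and both parts are clear. So let $T>0$, sort the bids, and write $k=k_2$.

(a) Step 1 finds $k$ because $WTP(b)\ge T$. Steps 2 and 3 solve $F_k(P)=T$ by scanning the linear pieces of $F_k$ from left to right. Indeed, $F_k$ starts at $0$, has slope $k$ on $[0,b_k]$, and has slope $h$ on $[b_{h+1},b_h]$ for $1\le h<k$. It reaches $T$ on one of these pieces, since $F_k(b_1)\ge F_k(cb_k)\ge T$. Step 2 tests the first piece, and Step 3 tests the piece $[b_{h+1},b_h]$ with $D=T-F_k(b_{h+1})>0$. Hence

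$$
P=\min\{q: F_k(q)\ge T\},\qquad F_k(P)=T,\qquad 0<P\le cb_k,
\tag{2}
$$

and among the first $k$ bids exactly the first $k_1$ are at least $P$. So (1) says that $p_j=Px_j$, where

$$
x_j=\min\{1,\,b_j/P\}\ \text{ for } j\le k,\qquad x_j=0\ \text{ for } j>k.
\tag{3}
$$

By (2) and (3), we have $\sum_jPx_j=T$, $Px_j\le b_j$ for all $j$, and $x_j\ge1/c$ for $j\le k$. Thus $(P,x)$ is an affordable plan.

Finally, $b_k\ge P/c$ by (2). If $k<n$, then $b_{k+1}<P/c$, since otherwise $F_{k+1}(cb_{k+1})\ge F_k(P)=T$, contrary to the choice of $k$. This gives the stated counts.

(b) Let $h$ be the last index with $y_h>0$. Since $y_h\ge1/c$, we have $q\le cqy_h\le cb_h$. Since $qy_j\le\min\{b_j,q\}$ for all $j$,

$$
T=\sum_{j\le h}qy_j\ \le\ F_h(q)\ \le\ F_h(cb_h).
$$

Therefore $WTP(b)\ge T$, and $h\le k$ by Step 1. It follows that $F_k(q)\ge F_h(q)\ge T$, so $P\le q$ by (2). For $j\le k$ we get $y_j\le\min\{1,b_j/q\}\le x_j$ by (3), and for $j>k$ we have $y_j=0$. $\square$

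*Proof (of Theorem 1).* Members of a losing DAO have zero access, payment and utility, so in parts 1 and 2 we may assume that $G$ wins.

*1. Budget balance and equal treatment.* By Lemma 1(a), $\sum_jp_j=\sum_jPx_j=T$. By the counts in the same lemma, the line of (1) that applies to member $j$ is determined by $b_j$ and $P$. So equal bids receive equal outcomes.

*2. Individual rationality.* Let $b_i=v_i$. Then $p_i=Px_i\le v_i$, and $u_i=0$ if $x_i=0$. If $x_i>0$, then $P\le cPx_i\le cv_i$, and so

$$
u_i=(cv_i-P)\,x_i+\alpha\sum_{j\ne i}v_jx_j\ \ge\ 0.
\tag{4}
$$

*3. Incentive compatibility in generic games.* Fix $b_{-i}$, and hence $T$. Let $b$ be the bid vector of $G$ when $i$ bids $v_i$, and use primes for the outcome when $i$ makes any other bid. If $x_i'=0$ or $p_i'>v_i$, then $u_i'\le0\le u_i$ and we are done.

Otherwise $G$ wins after the deviation, and $(P',x')$ is a plan for $T$ by Lemma 1(a). It charges $i$ at most $v_i$ and every other member $j$ at most $b_j$. *So it is affordable under $b$.*

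Lemma 1(b) now gives $WTP(b)\ge T$, so by genericity $G$ also wins when $i$ is truthful. It also gives $P\le P'$ and $x\ge x'$. In particular $x_i>0$, so (4) applies and $cv_i-P\ge0$. Therefore

$$
u_i'=(cv_i-P')\,x_i'+\alpha\sum_{j\ne i}v_jx_j'
\ \le\ (cv_i-P)\,x_i+\alpha\sum_{j\ne i}v_jx_j=u_i.
$$

*4. Comparison with $M_\ell$.* For sorted bids we have $kb_k=F_k(b_k)\le F_k(cb_k)$ for every $k$, so $M_1$ bids at least as much as $M_\ell$. Let $y\in\{0,1\}^n$ be the allocation of $M_\ell$ when $G$ wins at price $T$. Then $(T/i^*,y)$ is an affordable plan, because $T/i^*\le b_j$ for $j\le i^*$. By Lemma 1(b), $x\ge y$, and hence $\sum_jv_jx_j\ge\sum_jv_jy_j$. $\square$
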